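# Greedy Builds at Home: Asymptotically Optimal Algorithms for Complete Metric Facility Location

Claude

*Autonomous unpublished manuscript*

In *complete* metric facility location, every client is also a possible facility site. Suppose that an algorithm may lose a factor $\gamma$ on the facility cost. The reductions of Guha and Khuller give a hardness bound of $1+e^{-\gamma}$ on its service factor in this model, and of $1+2e^{-\gamma}$ when the sites are restricted. The second bound is now known to be exact. We show that the first is asymptotically exact. With equal facility costs, a randomized rounding attains $1+(1+O(1/\gamma))e^{-\gamma}$. If the costs differ by a factor of at most $R\le\gamma$, a rounding guided by a greedy algorithm attains $1+(1+O(R^2/\gamma^2))e^{-\gamma}$. The order of this error term is best possible for the standard linear program. For the ordinary approximation ratio we obtain $\alpha_*-\Omega(1/R)$, where $\alpha_*\approx1.463$ is the threshold of the general problem. Under the Unique Games Conjecture we prove a matching hardness of $\alpha_*-O(1/R)$, and raise the hardness for equal costs from 1.278 to 1.294.

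## 1. INTRODUCTION

An instance of *metric uncapacitated facility location* (UFL) has sites $F$ and clients $D$ in a metric $c$. Site $i$ has a cost $f_i>0$, and client $j$ has a demand $w_j>0$. Opening $S\subseteq F$ incurs the facility cost $\sum_{i\in S}f_i$ and the service cost $\sum_j w_j\,c(j,S)$. The sum of the two is to be minimized. Following Guha and Khuller [6], we call the instance *complete* if $F=D$. It has *spread* $R$ if $f_{\max}\le Rf_{\min}$. With unbounded spread, completeness is no restriction, since a site can be excluded by its price.

A *$(\gamma,b)$ approximation* is a randomized polynomial time algorithm whose expected total cost is at most $\gamma\lambda_f+b\lambda_c$, for every solution with facility cost $\lambda_f$ and service cost $\lambda_c$. An ordinary $\rho$ approximation is the case $\gamma=b=\rho$.

Guha and Khuller proved two lower bounds. For UFL they obtained $\alpha_*\approx1.463$, the root of $\gamma=1+2e^{-\gamma}$. For complete instances with equal costs they obtained 1.278, the root of $\gamma=1+e^{-\gamma}$. Jain, Mahdian, and Saberi [8] extended the first argument to the whole curve $b=1+2e^{-\gamma}$, and the second extends in the same way.

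The first curve has been matched. After the constant factor algorithm of Shmoys, Tardos, and Aardal [14], Byrka and Aardal [2] reached the curve for $\gamma\ge1.678$, and Li [9] obtained the ratio 1.488. A recent rounding theorem of OpenAI [12], which builds on [3] and was sharpened by Hajiaghayi, Mahdian, and Mirrokni [7], reaches it for all $\gamma\ge1$.

The second curve has stayed out of reach, because these algorithms gain nothing from being allowed to build at a client. The closest work is that of Anand and Lee [1] on $k$-median. They exploit this freedom to obtain a ratio of 1.546, but their running time is exponential in $k$. They also prove a hardness of 1.416 under the Unique Games Conjecture (UGC).

### Outline of Results

All of our results concern complete instances of spread $R$. Write the service factor as $1+Ke^{-\gamma}$, so that the two curves are $K=1$ and $K=2$.

We show that $K=1$ is the correct limit. For equal costs and $\gamma\ge5$ we obtain $K=\exp(\gamma/(\gamma-2)^2)$, which is below 1.17 at $\gamma=10$ (Subsection 4.3). As a consequence, $k$-median with centers at the input points has a $1+\epsilon$ approximation using $\lceil(\ln(1/\epsilon)+o(1))k\rceil$ centers, as $\epsilon\to0$.

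Our main technical result determines the error term for the standard linear program (LP). For $R\le\gamma$, the best coefficient attainable against the LP is
$$K=1+\Theta(R^2/\gamma^2),$$
and this order is attained in polynomial time (Sections 5 and 6). The best coefficient tends to 2 when $R/\gamma\to\infty$. The LP therefore passes from one curve to the other at $R\approx\gamma$.

For fixed $\gamma>1$ and $R$, neither curve is exact. We beat the upper one by $\Omega(1/R)$ (Subsection 4.4). Assuming UGC and $RP\ne NP$, the lower one cannot be reached, and the upper one cannot be beaten by more than $O(1/R)$ (Section 3). Under these assumptions the approximation threshold is $\alpha_*-\Theta(1/R)$. Guha and Khuller asked whether nonuniform costs can raise the lower bound for UFL. By [7, 12] they cannot, but in the complete model they do raise the threshold.

We do not determine the threshold for $R=1$. We place it between 1.294 and a constant only slightly below $\alpha_*$, and show that the LP cannot give better than 1.336. The constants in Section 5 are very large, and the $R^2/\gamma^2$ term is shown to be optimal only for the LP.

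## 2. PRELIMINARIES

The standard LP minimizes $\sum_i f_iy_i+\sum_{i,j}w_jc_{ij}x_{ij}$ subject to
$$\sum_i x_{ij}=1\quad\text{for each }j,\qquad 0\le x_{ij}\le y_i\le1\quad\text{for each }i,j.$$
Fix a feasible solution with facility cost $\lambda_f$ and service cost $\lambda_c$. If every such solution can be rounded at expected cost $\gamma\lambda_f+b\lambda_c$, then rounding a minimizer of this expression gives a $(\gamma,b)$ approximation. We treat $\gamma$ and $R$ as constants in running times, and suppress the rational approximation of real parameters.

Replace site $i$ by an interval of length $y_i$. Let $\Omega$ be the disjoint union of these intervals, and let $y(\cdot)$ denote length. A point $\omega\in\Omega$ inherits the location and the cost $f(\omega)$ of its site, so $\int_\Omega f=\lambda_f$. To *draw* a point is to open its site. A *Poisson sample of density $a$* draws the points of a Poisson process of that intensity. Its expected cost is at most $a\lambda_f$, and it misses a set $U$ with probability $e^{-ay(U)}$.

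Let $A_j$ consist of the first $x_{ij}$ units of each interval, so that $y(A_j)=1$. Let $m_j(\rho)$ be the length of the part of $A_j$ within distance $\rho$ of $j$. The fractional service distance of $j$ is $r_j=\int_0^\infty(1-m_j(\rho))\,d\rho$.

For a parameter $\theta\in(0,1)$, let $U_j$ be the nearest part of $A_j$ of length $\theta$, and let $t_j$ be its radius about $j$. This is the filtering of Lin and Vitter [10]. Define
$$\sigma_j=\int_0^{t_j}m_j(\rho)\,d\rho,\qquad \sigma=\sum_jw_j\sigma_j,\qquad I_j(a)=\int_0^\infty\big(e^{-am_j(\rho)}-e^{-a}\big)\,d\rho .$$

LEMMA 2.1. *We have $t_j\le r_j+\sigma_j$. For $a>0$,*
$$I_j(a)\le(1-e^{-a})r_j-\delta(a)\sigma_j,\qquad\text{where }\ \delta(a)=\frac{1-\theta+\theta e^{-a}-e^{-a\theta}}{\theta}>0 .$$

*Proof.* The first claim follows from $t_j=\int_0^{t_j}(1-m_j)+\sigma_j$. The function $(1-e^{-a})(1-m)-(e^{-am}-e^{-a})$ is strictly concave in $m$. It vanishes at 0 and 1, and equals $\theta\delta(a)$ at $\theta$. It is therefore nonnegative on $[0,1]$ and at least $\delta(a)m$ on $[0,\theta]$. Substitute $m=m_j(\rho)$, which is below $\theta$ for $\rho<t_j$, and integrate. ∎

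We also use the inequality
$$1-z\le e^{-z-z^2/2}\qquad(0\le z\le1).\tag{1}$$

## 3. HARDNESS RESULTS

### 3.1. *Instances from Set Systems*

Take a hypergraph with demands on its edges. We build a complete instance whose points are the vertices and many copies of each edge. The copies share the demand of the edge, and the vertices receive a negligible positive demand. Distances are those of the incidence graph, truncated at 3. All vertices have the same facility cost, and an edge point costs $R$ times as much.

With enough copies, the demand located at open points is negligible in any solution of bounded cost. Every other edge point pays

- at least 1 in any case;
- at least 2 if none of its vertices is open;
- 3 if, in addition, it shares no vertex with an open edge point.

### 3.2. *Improved Lower Bounds*

We use the following theorem of Anand and Lee [1, Section 1.1 and Theorem 3.1]. A proof of UGC has been announced in [13], but we keep it as an explicit hypothesis.

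THEOREM 3.1 [1]. *Assume UGC, and fix $\ell\ge3$ and $\epsilon>0$. For an $\ell$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish the following cases.*

*Yes: some set of at most $(1/(\ell-1)+\epsilon)n$ vertices meets all but an $\epsilon$ fraction of the edges.*

*No: for every $u\in[0,1]$, every set of $un$ vertices misses at least a $(1-u)^\ell-\epsilon$ fraction of the edges.*

The next proof is their $k$-median reduction, with prices in place of a budget.

THEOREM 3.2. *Assume UGC and $RP\ne NP$, and let $\gamma\ge1$.*

(a) *For some $\epsilon>0$ there is no $(\gamma,1+e^{-\gamma}+\epsilon)$ approximation, even when $R=1$.*

(b) *For $R\ge3/2$, every $(\gamma,b)$ approximation has $b\ge1+2e^{-\gamma}-1/(R-1)$. In particular, no ratio below $\alpha_*-1/(R-1)$ is possible.*

(c) *There is no 1.294 approximation, even when $R=1$.*

*Proof.* Spread a total demand of 1 evenly over the edges, and let each vertex cost $\pi/n$. Suppose that a solution opens $un$ vertices, and that $u'n$ vertices are open or lie in an open edge. It then opens at least $(u'-u)n/\ell$ edge points. In the No case its cost is at least $G(\pi)-O(\epsilon)$, where
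$$G(\pi)=\min_{0\le u\le u'\le1}\ \pi\Big(u+\frac{R(u'-u)}{\ell}\Big)+1+(1-u)^\ell+(1-u')^\ell .$$
In the Yes case a $(\gamma,b)$ approximation has expected cost at most $\gamma\pi/(\ell-1)+b+O(\epsilon)$. By Markov's inequality, repeated runs would distinguish the two cases unless
$$b\ge G(\pi)-\frac{\gamma\pi}{\ell-1}.\tag{2}$$

For (b), take $\ell=\lfloor2R\rfloor$ and $\pi=2e^{-\gamma}(\ell-1)$, and put $z=(\ell-1)(u+u')/2$. Since $R/\ell\ge1/2$, the first term of $G$ is at least $2e^{-\gamma}z$. By convexity, the last two terms sum to at least
$$2\Big(1-\frac z{\ell-1}\Big)^{\ell}\ge2e^{-z}\Big(1-\frac{z+z^2}{\ell-1}\Big)\ge2e^{-z}-\frac2{\ell-1}.$$
Here we used $(1-z/k)^k\ge e^{-z}(1-z^2/k)$ with $k=\ell-1$. The function $e^{-\gamma}z+e^{-z}$ is smallest at $z=\gamma$. Since $\ell-1>2(R-1)$, part (b) follows from (2).

For $R=1$, minimize over $u$ and $u'$ separately. This gives $G(\pi)\ge1+\psi(\pi-\pi/\ell)+\psi(\pi/\ell)$, where for $0<s\le\ell$
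$$\psi(s)=\min_{0\le u\le1}\big(su+(1-u)^\ell\big)=s\Big(1-\big(1-\tfrac1\ell\big)(s/\ell)^{1/(\ell-1)}\Big).$$

For (a), take $\pi=e^{-\gamma}(\ell-1)$ and let $\ell$ grow. The first $\psi$ term is $(1+\gamma)e^{-\gamma}+O(1/\ell)$, and the second is $(1+o(1))e^{-\gamma}(\ln\ell)/\ell$. Thus the right side of (2) exceeds $1+e^{-\gamma}$ for large $\ell$.

For (c), take $\ell=20$ and $\pi=19/3$. Then $G(\pi)>1+0.6510+0.0748$. With $\gamma=b$, inequality (2) gives $b\ge\frac34G(\pi)>1.294$. ∎

## 4. IMPROVED ROUNDING ALGORITHM

### 4.1. *Background*

We need the optimal rounding for general instances only when $\gamma/R$ is bounded.

THEOREM 4.1 ([7, Theorem 4.1], after [12]). *Given any metric UFL instance and any feasible fractional solution, one can find in polynomial time a solution of cost at most $\lambda_f+(1+2/e)\lambda_c$.*

Scaling and random augmentation, as in [7], extend this to the curve $K=2$. We record a gain that occurs along the way.

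LEMMA 4.2. *For $\gamma>1$ one can round at expected cost at most $\gamma\lambda_f+(1+2e^{-\gamma})\lambda_c-\delta(\gamma-1)\sigma$.*

*Proof.* Put $g=\gamma-1$, and apply Theorem 4.1 with the costs $e^gf_i$. The resulting set $S_0$ has original facility cost $F_0$ and service cost $C_0$, with
$$F_0+e^{-g}C_0\le\lambda_f+e^{-g}(1+2/e)\lambda_c.$$
Add a Poisson sample of density $g$. Send $j$ to the nearest drawn point of $A_j$, or to $S_0$ if there is none. Its expected distance is $I_j(g)+e^{-g}c(j,S_0)$. Sum over the clients and use Lemma 2.1. ∎

### 4.2. *The Owner Algorithm*

The roundings of [5, 14] open one facility in each of a family of disjoint neighborhoods. We let each client keep cutting blocks from its neighborhood for as long as it can. A similar partition is used for $k$-means by Makarychev, Makarychev, Sviridenko, and Ward [11]. With a small probability, a block opens the client that cut it. Anand and Lee [1] do the same with guessed leaders of the optimal clusters.

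Let $\Gamma\theta\ge1$, $0\le p<1$, and $a=(1-p)\Gamma$.

OWNERS $(\Gamma,p)$.

1. **for** each client $j$, in order of increasing $t_j$, **do**
2. &emsp;**while** the unused part of $U_j$ has length at least $1/\Gamma$, cut from it a block of length $1/\Gamma$ *owned* by $j$
3. Cut the rest of $\Omega$ into unowned blocks of length $1/\Gamma$, the last possibly shorter
4. Independently in each block $B$, draw one uniform point with probability $a\,y(B)$
5. Open the owner of every owned block in which nothing was drawn

A client that meets many blocks is likely to have an owner open nearby. A client that meets few blocks holds large parts of them, and so is less likely to be missed than under Poisson sampling. The next lemma makes this precise.

### 4.3. *Proof of the Approximation Factor*

Put
$$\nu=\tfrac12(1-p)^2(\Gamma\theta-1)^2,\qquad \kappa=\sup_{n\ge1}\ e^{-\nu/n}\big(1+e^{-pn}\big).$$

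LEMMA 4.3. *The set $S$ opened by* OWNERS *has the following properties.*

(i) *It has at most $\lceil\Gamma y(\Omega)\rceil$ members, and expected facility cost at most $(a+p\Gamma R)\lambda_f$.*

(ii) *We always have $c(j,S)\le3t_j$. The draws miss any set $U$ with probability at most $e^{-ay(U)}$.*

(iii) $\ \mathbf E\,c(j,S)\le(1+\kappa e^{-a})r_j+\big((1+\kappa)e^{-a}-\delta(a)\big)\sigma_j$.

*Proof.* Each block opens at most one facility. The draws cost at most $a\lambda_f$ in expectation. The owner of a block $B$ is opened by $B$ with probability $p$, and costs at most $R\Gamma\int_Bf$. This proves (i).

By (1), the draws miss $U$ with probability
$$\prod_B\big(1-a\,y(U\cap B)\big)\le\exp\Big(-a\,y(U)-\frac{a^2}2\sum_By(U\cap B)^2\Big).\tag{3}$$

Call a block *near* $j$ if it meets $U_j$ and was cut by the end of $j$'s turn. Let $n$ be the number of near blocks. Since $\Gamma\theta\ge1$, we have $n\ge1$. The owner $k$ of a near block has $t_k\le t_j$. Hence $k$ is within $2t_j$ of $j$, and the whole block is within $3t_j$. Every owned block opens something, so (ii) follows.

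The near blocks cover at least $\theta-1/\Gamma$ of $U_j$. For $U\supseteq U_j$, the Cauchy–Schwarz inequality therefore bounds (3) by $e^{-ay(U)}e^{-\nu/n}$. A near block both misses $U$ and fails to open its owner with probability
$$1-a\,y(U\cap B)-p\le\big(1-a\,y(U\cap B)\big)e^{-p}.$$
Take $U$ to be the part of $A_j$ within distance $\rho$. Then $\Pr[c(j,S)>\rho]$ is at most $e^{-am_j(\rho)}$ times
$$1\ \text{ on }[0,t_j),\qquad e^{-\nu/n}\ \text{ on }[t_j,2t_j),\qquad e^{-\nu/n-pn}\ \text{ on }[2t_j,3t_j),$$
and it is zero afterwards. Write $e^{-am_j}=(e^{-am_j}-e^{-a})+e^{-a}$ and integrate. We get
$$\mathbf E\,c(j,S)\le I_j(a)+(1+\kappa)e^{-a}t_j,$$
and Lemma 2.1 gives (iii). ∎

THEOREM 4.4. *Let $\Gamma\ge5$ and $\xi=\Gamma/(\Gamma-2)^2$. On complete instances of spread $R$, one can round with expected facility cost at most $(\Gamma+(R-1)\xi)\lambda_f$ and expected service cost at most $(1+e^{\xi-\Gamma})\lambda_c$.*

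*Proof.* Take $\theta=1-1/\Gamma$ and $p=(\Gamma-2)^{-2}\le1/9$. Then $a=\Gamma-\xi$, and for every $n$,
$$ne^{-pn}\le\frac1{ep}\le\frac{(1-p)^2}{2p}=\nu .$$
Thus $1+e^{-pn}\le e^{\nu/n}$, so $\kappa\le1$.

Next, $\delta(a)\ge1/\Gamma-e^{1-a}\ge2e^{-a}$, because $(e+2)\Gamma\le e^{8\Gamma/9}\le e^a$ for $\Gamma\ge5$. The coefficient of $\sigma_j$ in Lemma 4.3(iii) is therefore not positive. ∎

COROLLARY 4.5. *Consider metric $k$-median in which every point may be a center. For $\gamma\ge5$, one can find in polynomial time at most $\lceil\gamma k\rceil$ centers whose expected cost is at most $1+e^{-\gamma+\gamma/(\gamma-2)^2}$ times the optimum for $k$ centers. Assuming UGC and $RP\ne NP$, the factor $1+e^{-\gamma}$ is impossible.*

*Proof.* Round the LP with the constraint $\sum_iy_i\le k$, using $\Gamma=\gamma$. Lemma 4.3(i) bounds the number of centers.

For the lower bound, run an algorithm of factor $b$ on the instances of Theorem 3.2, with $k=\lfloor(1/(\ell-1)+\epsilon)n\rfloor$. In the Yes case its total cost is at most $\gamma\pi/(\ell-1)+b+O(\epsilon+1/n)$. Hence (2) holds, and the proof of part (a) applies. ∎

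### 4.4. *Fixed Facility Factor*

For small $\gamma$, OWNERS loses a multiple of $\sigma$, whereas Lemma 4.2 gains one. We run both and keep the cheaper solution. Byrka *et al.* [4] combine two roundings for $k$-median in a similar way.

THEOREM 4.6. *For every $\gamma>1$ there is a $c_\gamma>0$ such that complete instances of spread $R$ have a $(\gamma,\,1+2e^{-\gamma}-c_\gamma/R)$ approximation. They also have an $\alpha_*-\Omega(1/R)$ approximation. Both bounds hold against the LP.*

*Proof.* Set
$$\theta=\frac{\gamma+1}{2\gamma},\qquad \nu_0=\min\Big\{1,\frac{(\gamma-1)^2}{32}\Big\},\qquad p=\frac{\nu_0}{(16\gamma R)^2},\qquad \Gamma=\frac\gamma{1+pR}.$$
Then $a+p\Gamma R\le\gamma$ and $\gamma-a\le2\gamma pR\le(\gamma-1)/4$. It follows that $(1-p)(\Gamma\theta-1)\ge a\theta-1\ge(\gamma-1)/4$, and so $\nu\ge\nu_0$.

Put $s=\sqrt{\nu_0p}=\nu_0/(16\gamma R)$. For every $n$, one of $\nu/n$ and $pn$ is at least $s$. Hence $\kappa\le1+e^{-s}\le2e^{-s/4}$. Since $2\gamma pR=s/8$, we obtain $\kappa e^{-a}\le2e^{-\gamma}e^{-s/8}$. By Lemma 4.3, OWNERS has expected cost at most
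$$\gamma\lambda_f+(1+2e^{-\gamma}e^{-s/8})\lambda_c+3\sigma .$$
Average this with Lemma 4.2, using weights in the ratio $\delta(\gamma-1):3$. The terms in $\sigma$ cancel, which proves the first claim.

For the second, take $\gamma=\alpha_*$ and $\epsilon=\min\{c_\gamma,1/4\}/R$. Average the first claim with Theorem 4.1, using weights $1-\epsilon$ and $\epsilon$. Both factors become at most $\alpha_*-0.46\epsilon$. ∎

## 5. THE GREEDY ALGORITHM AND THE ERROR TERM

OWNERS pays to open clients everywhere, whether or not they are needed. We now choose them by greedy improvement, the method of [6]. When greedy fails to be cheap, its failure exhibits neighborhoods that overlap heavily. We use these to improve the sampling, and then try greedy again.

THEOREM 5.1. *There is an absolute constant $C$ with the following property. Let $\gamma\ge CR$ and $\epsilon=(CR/\gamma)^2$. On complete instances of spread $R$, one can round in polynomial time with expected facility cost at most $\gamma\lambda_f$ and expected service cost at most $(1+e^{\epsilon-\gamma})\lambda_c$.*

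For $R\le\gamma<CR$, the value $K=2$ from Subsection 4.1 is already $1+O(R^2/\gamma^2)$.

### 5.1. *The Greedy Step*

Take $\theta=1-1/\gamma$, and scale the facility costs so that $\lambda_f=1$. Our solution will include a run of OWNERS$(2,0)$, so every client is served within $3t_j$. Clients with $t_j=0$ then pay nothing, and we ignore them.

For a set $T$ of sites, define the *excess* of client $j$ by
$$e_j(T)=\min\{1,\ \max\{-1,\ c(j,T)/t_j-2\}\},\qquad e_j(\emptyset)=1 .$$
If $T$ is open, then $j$ is served within $(2+e_j)t_j$. Given a probability vector $W$ on the clients, put $E(T)=\sum_jW_je_j(T)$.

GREEDY $(W)$.

1. $T=\emptyset$
2. **while** some site lowers $E(T)$ by more than $f_{\max}$, add a site that lowers it most
3. Return $T$

The output satisfies $E(T)+f_{\max}|T|\le1$. The successive decreases $d_1,d_2,\dots$ are nonincreasing, since $e_j(T)$ is a minimum over the members of $T$.

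For $X\ge1$, let $T_X$ consist of the steps with $d_i>Xf_{\max}$. No site lowers $E(T_X)$ by more than $Xf_{\max}$. Moreover $E(T_X)=E(T)+\sum_{d_i\le Xf_{\max}}d_i$, and therefore
$$E(T)+f_{\max}|T|=\int_1^\infty\frac{E(T_X)}{X^2}\,dX .\tag{4}$$

### 5.2. *When Greedy Is Slow*

For $\omega\in\Omega$, let $\deg(\omega)=\sum_{j:\,\omega\in U_j}W_j$. Let $Z=\{\omega:\deg(\omega)<f(\omega)/4\}$ be the set of points that are little used for their price.

LEMMA 5.2. *Suppose that $E(T)\ge u>0$, that no site lowers $E(T)$ by more than $\tau$, and that $\int_Zf\le\sqrt u/12$. Let*
$$0<\eta\le\frac{\sqrt u\,f_{\min}}{30000\,\tau},\qquad h(\mu)=\mu\min\{1,\mu/\eta\}.$$
*Then one can find disjoint blocks $B\subseteq\Omega$, each of length at most 1, such that*
$$\sum_kW_kq_k\ge\frac u{2500},\qquad\text{where }\ q_k=\sum_Bh\big(y(U_k\cap B)\big).$$

*Proof.* Write $e_j^+$ and $e_j^-$ for the positive and negative parts of $e_j=e_j(T)$. Put $V_j=W_je_j^+$ and $v=\sum_jV_j$, so that $u\le v\le1$. Define
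$$P(\omega)=\sum_{j:\,\omega\in U_j}V_j,\qquad N(\omega)=\sum_{j:\,\omega\in U_j}W_je_j^- .$$
Since $E(T)>0$, we have $\int N\le\int P=\theta v$. The set where $N\le2P$ therefore carries at least $\theta v/2\ge v/4$ of $\int P$. Let
$$\Omega_1=\{P\ge\sqrt v\,f\},\qquad \Omega_2=\{N\le2P\}\setminus(\Omega_1\cup Z).$$
The set $Z\setminus\Omega_1$ carries at most $\sqrt v\int_Zf\le v/12$. Hence one of $\Omega_1$ and $\Omega_2$ carries at least $v/12$.

We cut blocks from that set for as long as its unused part $A$ satisfies $\int_AP\ge v/24$. Put $\mu_{jk}=y(U_j\cap U_k\cap A)$. We claim that
$$\sum_{j,k}V_jW_k\,h(\mu_{jk})\ \ge\ \frac1{104}\int_AP^2 .\tag{5}$$

The claim implies the lemma. Indeed $\int_AP^2=\sum_jV_j\int_{U_j\cap A}P$. So for some $j$, the block $B=U_j\cap A$ has
$$\sum_kW_k\,h\big(y(U_k\cap B)\big)\ge\frac1{104}\int_BP>0 .$$
Cut this block and repeat. No client is chosen twice. At the end the blocks carry at least $v/24$ of $\int P$, so $\sum_kW_kq_k\ge v/2496$.

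To prove (5), write $j\sim k$ if $U_j$ and $U_k$ meet. In that case $c_{jk}\le t_j+t_k$, so opening $k$ lowers $e_j$ by at least
$$g(j,k)=(e_j+1-t_k/t_j)^+ .$$
Every client is a site, so the hypothesis gives
$$\sum_{j:\,j\sim k}W_j\,g(j,k)\le\tau\qquad\text{for each }k.\tag{6}$$
We will also use
$$h(\mu)\ge s(\mu-s\eta)\qquad(0<s\le1).\tag{7}$$
This holds because $h(\mu)\ge s\mu$ when $\mu\ge s\eta$, and the right side is negative otherwise.

*Case a.* $A\subseteq\Omega_1$. If $t_k\le t_j$, then $g(j,k)\ge e_j^+$. Multiply (6) by $V_k$, sum over $k$, and use symmetry. This gives $\sum_{j\sim k}V_jV_k\le2\tau v$. By (7) with $s=1$, the left side of (5) is at least
$$\sum_{j\sim k}V_jV_k(\mu_{jk}-\eta)\ge\int_AP^2-2\eta\tau v .$$
Since $\int_AP^2\ge v^{3/2}f_{\min}/24\ge4\eta\tau v$, inequality (5) follows.

*Case b.* $A\subseteq\Omega_2$. Here the clients of positive excess are too light to pair with each other, so we pair them with the other clients. Call $(j,k)$ *live* if $j\sim k$, $e_j>0$, and $e_k\ge-e_j/6$.

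A live pair satisfies $g(j,k)+g(k,j)\ge e_j/6$. If $t_k/t_j\le1+e_j/2$, then $g(j,k)\ge e_j/2$. Otherwise $1-t_j/t_k\ge e_j/3$, and so $g(k,j)\ge e_j/6$. By (6),
$$\sum_{\rm live}V_jW_k\le12\tau .\tag{8}$$

Now fix $\omega\in A$, and consider only the clients $j$ with $\omega\in U_j$. Let $d_+$ be the total weight $W_j$ of those with positive excess. We bound the sum of $V_jW_k$ over their live pairs in two ways.

- A pair with two positive excesses is live, so the sum is at least $Pd_+$.
- For a given $j$ with $e_j>0$, the clients $k$ for which $(j,k)$ is not live have weight at most $6N/e_j$. The pairs that are not live thus contribute at most $6Nd_+\le12Pd_+$, so the sum is at least $P(\deg-12d_+)$.

The larger of these bounds is at least $P\deg/13$. Integrating over $A$ gives
$$Q:=\sum_{\rm live}V_jW_k\,\mu_{jk}\ge\frac1{13}\int_AP\deg .$$
On $A$ we have $\deg\ge f/4$ and $f\ge P/\sqrt v$. Hence
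$$Q\ge\frac{vf_{\min}}{1248}\qquad\text{and}\qquad Q\ge\frac1{52\sqrt v}\int_AP^2 .$$
By (8), and by (7) with $s=\sqrt v$, the left side of (5) is at least $\sqrt v\,(Q-12\tau\eta\sqrt v)$. The choice of $\eta$ gives $12\tau\eta\sqrt v\le vf_{\min}/2500\le Q/2$. The left side is therefore at least $\sqrt v\,Q/2$, which proves (5). ∎

We turn this into a better way of sampling. A *layer* of size $s\ge1$, with saving $\zeta\in[0,1]$ and factors $\kappa_j\in(0,e]$, is a random set of draws with two properties:

- Its expected cost is at most $s-\zeta$.
- Whenever $U_j\subseteq U\subseteq A_j$, it misses $U$ with probability at most $\kappa_je^{-sy(U)}$.

A Poisson sample has saving 0 and all factors equal to 1. Put $c_0=1/22500$.

LEMMA 5.3. *Let $\epsilon\le u<1$, and suppose that the output of* GREEDY *has $E(T)+f_{\max}|T|>u$. Then one can construct a layer of size at most $70000R/\sqrt u$ with*
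$$e^{-\zeta}\sum_jW_j\kappa_j\le e^{-c_0u}.$$

*Proof.* We have $\int_1^\infty X^{-4/3}dX=3$. By (4), some $X\ge1$ therefore satisfies
$$E(T_X)\ge u':=uX^{2/3}/3 .$$
It suffices to try $X=1$ and the values $d_i/f_{\max}$.

Suppose first that $\zeta:=\int_Zf>\sqrt{u'}/12$. Then $\zeta\ge\sqrt u/21\ge C/(21\gamma)$. Take a Poisson sample of density 1 outside $Z$. This is a layer of size 1 with saving $\zeta$ and factors
$$\kappa_j=e^{y(A_j\cap Z)}\le1+(e-1)\,y(A_j\cap Z).$$
Also
$$\sum_jW_j\,y(A_j\cap Z)\le\int_Z\deg+(1-\theta)\le\frac\zeta4+\frac1\gamma .$$
For large $C$ it follows that $\sum_jW_j\kappa_j\le1+\zeta/2$. Since $e^{-\zeta/2}\le e^{-c_0u}$, this layer suffices.

Otherwise put $s=\lceil60000R/\sqrt u\,\rceil$ and $\eta=X^{-2/3}/s$. Lemma 5.2 applies to $T_X$, with $u'$ in place of $u$ and with $\tau=Xf_{\max}$. In each of its blocks $B$ make $s$ independent trials, each of which draws a uniform point of $B$ with probability $y(B)$. Outside the blocks take a Poisson sample of density $s$. The expected cost is at most $s$.

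By (1), and since $\mu^2\ge\eta h(\mu)$, a set $U\supseteq U_j$ is missed with probability at most
$$\exp\big(-s\,y(U)-s\eta q_j/2\big).$$
Here $s\eta q_j=X^{-2/3}q_j\le1$, so we may take $\kappa_j=1-X^{-2/3}q_j/3$. Then
$$\sum_jW_j\kappa_j\le1-\frac{X^{-2/3}u'}{7500}=1-c_0u .$$
∎

### 5.3. *The Full Algorithm and Its Analysis*

FULL ALGORITHM $(\gamma)$.

Step 1. Set $u=\epsilon$, $z=0$, and $K_j=1$ for all $j$.

Step 2. Let $W_j$ be proportional to $w_jt_jK_j$, and let $T=$ GREEDY$(W)$. If $E(T)+f_{\max}|T|\le u$, go to Step 4.

Step 3. Store the layer of Lemma 5.3. Multiply each $K_j$ by $\kappa_j$, add $\zeta$ to $z$, and multiply $u$ by $1+c_0$. Return to Step 2.

Step 4. Open $T$. Independently run OWNERS$(2,0)$, every stored layer, and one Poisson sample. Choose the density of this sample so that, added to 2 and to the sizes of the layers, it gives
$$a=\gamma+z-f_{\max}|T|.$$

*Proof of Theorem 5.1.* The test in Step 2 succeeds once $u\ge1$, so there are $O(\log\gamma)$ rounds. The bounds on the sizes of the layers form a geometric series with sum $O(R/\sqrt\epsilon)=O(\gamma/C)$. Choose $C$ so large that this sum is at most $\gamma/4$, and that the estimates below hold for all $\gamma\ge C$.

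Then $z\le\gamma/4$ and $K_j\le e^{\gamma/4}$. Since $E(T)\ge-1$, we have $f_{\max}|T|\le2$. Thus $\gamma-2\le a\le5\gamma/4$, and the last Poisson sample has density at least $\gamma/2$. The expected facility cost is at most $a-z+f_{\max}|T|=\gamma$.

By Lemma 5.3, every round preserves the inequality
$$e^{-z}\sum_jw_jt_jK_j\le e^{\epsilon-u}\sum_jw_jt_j ,\tag{9}$$
which holds with equality at the start.

Fix a client $j$, and let $S$ be the final set. We bound $\Pr[c(j,S)>\rho]$, writing $m=m_j(\rho)$.

For $\rho<t_j$ we have $m\le\theta$. The last Poisson sample alone gives the bound
$$e^{-\gamma m/2}\le1-m-\frac m{2\gamma}.$$
This inequality holds at $m=0$ and at $m=\theta$, and hence in between by convexity.

For $t_j\le\rho<(2+e_j)t_j$ we have $m\ge\theta$, so $a(1-m)\le5/4$. All the samples together give the bound
$$K_je^{-am}\le K_je^{-a}\big(1+2a(1-m)\big)\le K_je^{-a}+(1-m).$$

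For larger $\rho$ the probability is zero. Integrating,
$$\mathbf E\,c(j,S)\le r_j-\frac{\sigma_j}{2\gamma}+e^{-a}K_jt_j(1+e_j).$$

Now sum over the clients. The stopping rule gives $1+E(T)\le e^{u-f_{\max}|T|}$. By (9) and Lemma 2.1, the last terms therefore contribute
$$e^{-a}\big(1+E(T)\big)\sum_jw_jt_jK_j\le e^{\epsilon-\gamma}(\lambda_c+\sigma).$$
Since $e^{\epsilon-\gamma}\le1/(2\gamma)$, the total coefficient of $\sigma$ is not positive. ∎

## 6. GAPS BETWEEN FRACTIONAL AND INTEGRAL SOLUTIONS

Let $K_{\rm LP}(\gamma,R)$ be the least $K$ with the following property: on every complete instance of spread $R$, and for every fractional solution, the integral optimum is at most $\gamma\lambda_f+(1+Ke^{-\gamma})\lambda_c$.

THEOREM 6.1. *Let $\gamma\ge1$.*

(a) *If $R>2$, then $K_{\rm LP}\ge2-2\gamma/(R-2)$.*

(b) *If $1\le R\le\gamma$, then $K_{\rm LP}\ge1+\big(R/(22\gamma)\big)^2$.*

(c) *For $R=1$, the ordinary integrality gap exceeds 1.336.*

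*Proof.* We use the construction of Subsection 3.1. The vertex sets tend to infinity with the other parameters fixed, and we omit errors that vanish in the limit.

For (a) and (b), each vertex costs $\pi=e^{-\gamma}$. We use the tangent bound $e^{-z}\ge\pi(1+\gamma-z)$.

A *district* is a large set of vertices over which a fractional opening of $g$ is spread evenly, where $g\ge2$ is an integer. The *mass* of a set of vertices is its fractional opening. The *light edges* of a district are all its subsets of mass 1. They share a total demand $L$.

Suppose that $s$ vertices of the district are open. Let $\chi=1$ if an edge point meeting the district is open, and let $\chi=0$ otherwise. The light edges pay at least $L+L(2-\chi)(1-1/g)^s$. Since $(1-1/g)^g\le1/2$ and $1-1/g\ge e^{-1/(g-1)}$, this is at least
$$L+2L\pi\Big(1+\gamma-\frac{s+g\chi}{g-1}\Big).\tag{10}$$

For (a), take one district with $g=\lfloor R\rfloor$ and $2L=g-1$. The facilities cost at least $\pi(s+g\chi)$. By (10), every solution then costs at least $L+2L\pi(1+\gamma)$. The fractional solution has $\lambda_f=\pi g$ and $\lambda_c=L$. Hence $K_{\rm LP}\ge2-2\gamma/(g-1)$.

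For (b), we add heavy clients that repay most of the price of a vertex. From the viewpoint of the light edges, this makes the spread much larger. Put
$$g=\lceil10\gamma\rceil,\qquad \beta=R/g,\qquad 2L=\beta(g-1),\qquad H=(1-\beta)(g-\beta)/\beta .$$
Take $M$ districts, and a further set of vertices, the *pool*, with an evenly spread mass of $1+MH(1-\beta)$. A *heavy edge* of a district is the union of any subset of mass $\beta$ of that district and any subset of mass $1-\beta$ of the pool. The heavy edges of each district share a demand $H$.

Suppose that $s_0$ vertices of the pool are open. Using $1-z\ge e^{-z/(1-z)}$, the fraction of a district's heavy edges with no open vertex is at least
$$\exp\Big(-\frac{(1-\beta)s+s_0/M}{H}\Big).$$
So these edges pay at least
$$H+\pi\big(H(1+\gamma)-(1-\beta)s-s_0/M\big).$$
By (10), the light edges pay at least
$$L+\pi\big(2L(1+\gamma)-\beta s-R\chi\big).$$
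Every edge meets exactly one district, so we may charge the district a facility cost of $\pi(s+R\chi+s_0/M)$. When the three amounts are added, $s$, $s_0$, and $\chi$ cancel. Every solution thus costs at least $H+L+\pi(1+\gamma)(H+2L)$ per district.

Per district, the fractional solution has $\lambda_f=\pi(g+H(1-\beta)+1/M)$ and $\lambda_c=H+L$. Let $M\to\infty$, and note that $g-H\beta-2L=2\beta-\beta^2$. We obtain
$$(K_{\rm LP}-1)(H+L)\ge L-2\gamma\beta\ge0.45R-0.2R=R/4 .$$
Since $H+L\le g/\beta=g^2/R$ and $g\le11\gamma$, this proves (b).

For (c), take all 5-subsets of $n$ vertices as edges, as in the gap family of [6], with total demand 1 and vertex cost $2.3/n$. Opening $1/5$ of each vertex costs $1.46$ in total. This hypergraph satisfies the No condition of Theorem 3.1 with $\ell=5$. Every integral solution therefore costs at least
$$G(2.3)\ge1+\psi(1.84)+\psi(0.46)>1.9508,$$
and $1.9508/1.46>1.336$. ∎

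## REFERENCES

1. A. Anand and E. Lee, Separating $k$-median from the supplier version, arXiv:2401.13819, 2024.
2. J. Byrka and K. Aardal, An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem, *SIAM J. Comput.* **39** (2010), 2212–2231.
3. J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang, $k$-Clustering via iterative randomized rounding, arXiv:2604.06046, 2026.
4. J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang, Iterative randomized rounding for $k$-median in general and Euclidean metrics, arXiv:2610.31229, 2026.
5. F. A. Chudak and D. B. Shmoys, Improved approximation algorithms for the uncapacitated facility location problem, *SIAM J. Comput.* **33** (2003), 1–25.
6. S. Guha and S. Khuller, Greedy strikes back: Improved facility location algorithms, *J. Algorithms* **31** (1999), 228–248.
7. M. Hajiaghayi, M. Mahdian, and V. Mirrokni, Metric facility location at the approximation threshold, arXiv:2611.35229, 2026.
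8. K. Jain, M. Mahdian, and A. Saberi, A new greedy approach for facility location problems, *in* "34th ACM Symposium on Theory of Computing, 2002," pp. 731–740.
9. S. Li, A 1.488 approximation algorithm for the uncapacitated facility location problem, *Inform. and Comput.* **222** (2013), 45–58.
10. J.-H. Lin and J. S. Vitter, Approximation algorithms for geometric median problems, *Inform. Process. Lett.* **44** (1992), 245–249.
11. K. Makarychev, Y. Makarychev, M. Sviridenko, and J. Ward, A bi-criteria approximation algorithm for $k$-means, *in* "APPROX/RANDOM, 2016."
12. OpenAI, The approximation threshold for metric $k$-median, preprint, github.com/openai/math, 2026.
13. OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, 2026.
14. D. B. Shmoys, É. Tardos, and K. Aardal, Approximation algorithms for facility location problems, *in* "29th ACM Symposium on Theory of Computing, 1997," pp. 265–274.
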